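# Ackermannian Iteration Counts in Successive Linear Approximation of Infinite Horizon Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a discounted convex program whose feasible states form a polytope, Birge and Zhao proved that cutting at points of large Bellman residual converges uniformly to the value function. We show that this convergence admits no primitive recursive iteration bound, even for deterministic linear programs whose value function has two linear pieces. Each cut is taken to be a linear piece of the Bellman update. With $n\ge 6$ state variables, the largest residual rule can need a number of cuts at level $n-4$ of the fast-growing hierarchy to remove a third of the initial error. One example with seven state variables needs more than $10^{10^8}$ cuts. We also prove an upper bound at level $n+3$ for all polyhedral problems with finitely many scenarios and a polytope of feasible states. The worst-case level is thus determined up to an additive constant.

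**Keywords:** stochastic programming, infinite horizon, cutting planes, Bellman residual, Dickson's lemma, Ackermann function

**AMS Classification:** 90C15, 90C39, 90C60, 68Q25

## 1 Introduction

Stationary planning problems can be solved by keeping one piecewise linear lower bound on the value function and improving it one cut at a time. Birge and Zhao [1] choose each cut at a state where the Bellman residual is at least a fixed fraction of its maximum. Their Theorem 4.6 gives uniform convergence when the feasible states form a polytope. The proof uses compactness and gives no rate. They report that convergence can be slow and leave the choice of trial points for further study.

Rates have since been proved for related methods. Lan [7] and Zhang and Sun [11] treat finite horizons, while Ju and Lan [5] and Leclère [8] cover infinite horizons. Their bounds are polynomial in the inverse accuracy and exponential in the state dimension, and [11] also gives lower bounds of this form. These analyses assume or enforce a common Lipschitz constant for all cuts. Zhang and Sun observe that cuts can otherwise be steeper than the value function. The theorem of Birge and Zhao needs no such hypothesis, so it is natural to ask what rate holds in its setting.

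This paper shows that the rate is Ackermannian for linear programs, when each cut is a linear piece of the Bellman update. We construct deterministic problems on which the largest residual rule needs $F_{n-4}(N)$ cuts, however ties are broken. Here $n$ is the state dimension, $N$ controls the bit length of the data, and $F_i$ is the $i$th fast-growing function. The discount factor is arbitrary, and the starting function is the constant proposed in [1]. On the same problems, other trial points reach accuracy $\epsilon$ with $O(\log(1/\epsilon))$ cuts. We then prove an upper bound at level $F_{n+3}$. We know of no earlier nonelementary lower bound for a Bellman cutting plane method.

The combinatorial ingredients come from the quantitative study of Dickson's lemma by McAloon [9] and Figueira et al. [2]. The lexicographic countdown used below and the counting argument in the appendix are standard there. Schnoebelen [10] uses related computations to prove hardness for lossy counter machines. Our contribution is to force the slopes of Bellman cuts to perform such a countdown, and conversely to extract a Dickson sequence from any run. The second step makes quantitative the continuity property of convex functions on polytopes [3] on which [1] relies.

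Sections 2 and 3 state the problem and the algorithm. Section 4 proves the lower bound and Section 5 the upper bound. Section 6 writes out a small example, and Section 7 discusses a safeguard and remaining questions.

## 2 Problem Setting

The state is $x\in\mathbb R^n$, the decision is $y$, the convex cost is $c(x,y)$, and the discount factor is $0<\delta<1$. The next state is $A_ix+B_iy+b_i$ with probability $\pi_i>0$, for $i=1,\dots,L$. Let $V^*$ be the least expected discounted cost and let $D^*=\operatorname{dom}V^*$. The dynamic programming operator is

$$M(V)(x)=\min_y\Big\{c(x,y)+\delta\sum_{i=1}^L\pi_iV(A_ix+B_iy+b_i)\Big\},$$

where every $V$ is understood to be $+\infty$ outside $D^*$.

We call the problem *polyhedral* if $D^*$ is a nonempty polytope and $c$ is a maximum of finitely many affine functions on a polytope, with value $+\infty$ elsewhere. Then $M$ preserves piecewise linear convex functions. It is monotone, it is a $\delta$-contraction in the supremum norm on $D^*$, and its fixed point is $V^*$. As in [1], a description of $D^*$ is part of the input.

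The fast-growing functions on $\mathbb N=\{0,1,\dots\}$ are

$$F_0(u)=u+1,\qquad F_{i+1}(u)=F_i^{\,u+1}(u),$$

where the superscript denotes iteration. They are nondecreasing in $i$ and $u$. We have $F_1(u)=2u+1$, while $F_2$ is exponential and $F_3$ grows like a tower of exponentials. The diagonal $u\mapsto F_u(u)$ is a version of Ackermann's function and eventually exceeds every primitive recursive function (see [2]).

## 3 The cutting plane method

The following is the method of [1], with the selection rule of their convergence theorem. Fix $0<\alpha\le1$.

**Algorithm 1**

1. Choose a piecewise linear convex $V^0\le V^*$ and set $k=0$.
2. Let $\rho_k=\max_{D^*}(M(V^k)-V^k)$. Stop if $\rho_k\le0$. Otherwise choose $x^k\in D^*$ with
$$M(V^k)(x^k)-V^k(x^k)\ge\alpha\rho_k. \tag{3.1}$$
3. Choose an affine function $\ell$ supporting $M(V^k)$ at $x^k$. Set $V^{k+1}=\max\{V^k,\ell\}$, increase $k$, and return to Step 2.

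The case $\alpha=1$ is the *largest residual rule*. Its runs satisfy (3.1) for every $\alpha$.

For a polyhedral problem, we call $\ell$ a *facet cut* if it agrees with $M(V^k)$ on a nonempty relatively open subset of $D^*$. A facet cut exists at every trial point. If $M(V^k)$ is affine on a neighborhood of $x^k$ in $D^*$, that affine function is the only facet cut at $x^k$, and it dominates every other supporting function on $D^*$.

Write $e_k=\sup_{D^*}(V^*-V^k)$.

**Lemma 3.1** *Every iteration satisfies $V^k\le V^{k+1}\le V^*$ and*
$$V^{k+1}(x^k)-V^k(x^k)\ge\alpha(1-\delta)e_k.$$
*The algorithm does not stop while $e_k>0$.*

**Proof.** If $V^k\le V^*$, then $\ell\le M(V^k)\le V^*$, which gives the first claim. The identity
$$V^*-V^k=(M(V^*)-M(V^k))+(M(V^k)-V^k)$$
gives $e_k\le\delta e_k+\rho_k$. The other claims follow from this and (3.1). □

## 4 Slow convergence

We build a problem in which the logarithms of the slopes of a cut act as counters. Applying $M$ to the cut performs an operation on those counters. A linear program also permits different operations to be applied to different counters. We use three further state variables to give such mixtures a smaller residual, so that Step 2 never selects them.

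### A countdown

Fix integers $m\ge2$ and $N\ge1$. In a vector $a=(a_0,\dots,a_m)$, call $a_0$ the *clock* and the other entries the *counters*. For $1\le i\le m$, define

$$S_i(a)=(\underbrace{a_0+1,\dots,a_0+1}_{\text{positions }0,\dots,i-1},\;a_i-1,\;a_{i+1},\dots,a_m).$$

Start with $a^0=(N+1,\dots,N+1)$. While some counter of $a^t$ is positive, let $i_t$ be the least $i\ge1$ with $a^t_i>0$, and put $a^{t+1}=S_{i_t}(a^t)$.

The vectors $(a^t_m,\dots,a^t_1)$ decrease strictly in lexicographic order, so all counters vanish at some time $T$. At all times, $0\le a^t_j\le a^t_0=N+1+t$.

**Lemma 4.1** *Define $E_0(u)=u+1$ and $E_i(u)=E_{i-1}^{\,u+2}(u)$. Then*
$$T=E_m(N)-N-1\ge F_m(N).$$

**Proof.** We claim that, starting from $a_0=\dots=a_i=u+1$, counters $1,\dots,i$ are first all zero when the clock reads $E_i(u)$. This is immediate for $i=0$.

For $i\ge1$, clearing the first $i-1$ counters brings the clock to $E_{i-1}(u)$. The operation $S_i$ is then used $u+1$ times. Each use, followed by clearing the lower counters again, takes the clock from $v$ to $E_{i-1}(v)$. This proves the claim and the formula for $T$.

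Induction gives $E_i\ge F_i$. Hence $E_m(N)\ge F_{m-1}(F_m(N))\ge2F_m(N)+1$. The inequality follows because $F_m(N)\ge N$. □

### The linear program

Put
$$H=\frac1{1-\delta},\qquad \kappa=\frac{\delta}{6mH},\qquad \theta=\frac{H+2}{\kappa}.$$
Then $\delta H=H-1$ and $\theta\ge m+1$. Write $g(a)=(\theta^{a_0},\dots,\theta^{a_m})$ and $g^t=g(a^t)$, and let $\mathbf 1$ denote the vector of ones.

In this section the state is a pair $(x,p)$. Here $x=(x_0,\dots,x_m)\in[0,1]^{m+1}$, and $p=(p_1,p_2,w)$ lies in

$$Z=\operatorname{conv}\{0,P_0,P_1,\dots,P_m\},\qquad P_0=(0,m^2,-1),\quad P_l=(l,l^2,1)\ \ (l\ge1).$$

The state dimension is $n=m+4$. For $1\le i\le m$, let
$$z_i(p)=p_2-2ip_1+i^2w.$$
We have $z_i(P_0)=m^2-i^2$, and $z_i(P_l)=(l-i)^2$ for $l\ge1$. Checking the generating points shows that, on $Z$,
$$z_i\ge0,\qquad z_i+z_l\ge w\quad(i\ne l). \tag{4.1}$$

Define affine maps $G_i$ by
$$G_i(x)_j=\begin{cases}(\theta/\delta)(x_0+\dots+x_{i-1}),& j=0,\\ \kappa,&1\le j<i,\\ x_i/(\delta\theta),&j=i,\\ x_j/\delta,&j>i.\end{cases}$$
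The decision $y\in\mathbb R^{m+1}$ must satisfy
$$0\le y\le\mathbf 1,\qquad y\le G_i(x)+2z_i(p)\mathbf 1\quad(i=1,\dots,m). \tag{4.2}$$
The next state is $(y,0)$. Every feasible decision has cost
$$h(x,p)=\max\{w,\;2w-g^0\cdot x\}. \tag{4.3}$$

The decision $y=0$ is always feasible, so $D^*=[0,1]^{m+1}\times Z$. All costs after the first period are zero, so $V^*=h$. The minimum cost is $-1$. The initialization $V^0=(\min c)/(1-\delta)$ from [1] is therefore
$$V^0\equiv-H,\qquad\text{with }e_0=H+2.$$

### The cuts

Let $\beta_0=\delta H$ and $\beta_{t+1}=\delta(\beta_t+\kappa(i_t-1))$. Induction gives
$$\delta^{t+1}H\le\beta_t\le\delta^{t+1}H+\delta Hm\kappa. \tag{4.4}$$
For $0\le s\le T$ and $1\le i\le m$, define
$$\begin{aligned}\phi_{s,i}(x,p)&=\delta\big[\beta_s+g^s\cdot(G_i(x)+2z_i(p)\mathbf 1)\big]\\&=\delta\Big(\beta_s+\kappa\sum_{1\le j<i}g^s_j\Big)+g(S_i(a^s))\cdot x+2\delta\|g^s\|_1z_i(p).\end{aligned} \tag{4.5}$$
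The cuts generated by the algorithm will be
$$\begin{aligned}\ell_0&=2w-\beta_0-g^0\cdot x,\\ \ell_{t+1}&=w-\phi_{t,i_t}=w-\beta_{t+1}-g^{t+1}\cdot x-2\delta\|g^t\|_1z_{i_t}(p)\qquad(t<T).\end{aligned} \tag{4.6}$$
The last equality uses $g^t_j=1$ for $1\le j<i_t$. On $D^*$, each cut satisfies
$$\ell_s(x,p)\le2-g^s\cdot x,\qquad \ell_s(y,0)=-\beta_s-g^s\cdot y. \tag{4.7}$$

From now on in this section, assume
$$\alpha\ge1-\delta(1-\delta)/12. \tag{4.8}$$
Since $H+1\le2H$, this gives $(1-\alpha)(H+1)\le\delta/6$. The next lemma shows that the algorithm has no choice of facet cut.

**Lemma 4.2** *Let $0\le t<T$ and $V=\max\{-H,\ell_0,\dots,\ell_t\}$. Suppose the residual $M(V)-V$ at $(\bar x,\bar p)$ is at least $\alpha$ times its maximum. Then $M(V)=\ell_{t+1}$ on a neighborhood of $(\bar x,\bar p)$ in $D^*$.*

**Proof.** Put $\mu=\delta^{t+1}H$ and
$$f(y)=-V(y,0)=\min\Big\{H,\ \min_{s\le t}(\beta_s+g^s\cdot y)\Big\}.$$
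This function is nondecreasing. By (4.4), $\beta_s\ge\mu$ for $s\le t$, so $f\ge\mu$. Let $Y(x,p)$ be the componentwise minimum of the upper bounds in (4.2). It is the greatest feasible decision, so
$$M(V)=h-\delta f(Y). \tag{4.9}$$

*Part 1. The maximum residual is large.* Consider the state with $p=P_{i_t}$, $x_0=0$, and $x_j=\kappa/g^{t+1}_j$ for $j\ge1$. For each $s\le t$, lexicographic decrease gives an index $j\ge1$ with $a^s_j>a^{t+1}_j$. Thus $g^s\cdot x\ge\kappa\theta=H+2$, and (4.7) shows that $V=-H$ at this state.

At the same state, (4.9) gives
$$M(V)\ge w-\phi_{t,i_t}=1-\beta_{t+1}-m\kappa\ge1-\delta\mu-\delta/6.$$
Here we used (4.4) and $(\delta H+1)m\kappa=\delta/6$. The maximum residual is therefore at least $H+1-\delta\mu-\delta/6$. By (4.8), the residual $R$ at $(\bar x,\bar p)$ satisfies
$$R\ge H+1-\delta\mu-\delta/3>0. \tag{4.10}$$
In the rest of the proof, functions are evaluated at $(\bar x,\bar p)$ unless we say otherwise.

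*Part 2. The cost is locally $w$.* If $h=2w-g^0\cdot\bar x$, then $V\ge\ell_0=h-\delta H$. By (4.9), $R\le\delta H-\delta\mu$, contrary to (4.10). The first term in (4.3) is therefore strictly larger than the second, and $h=w$ nearby.

*Part 3. A single operation is active.* Since $V\ge-H$, we have $R\le w+H-\delta f(Y)$. With (4.10), this gives
$$(1-w)+\delta(f(Y)-\mu)\le\delta/3.$$
Both terms on the left are nonnegative. Hence $w\ge2/3$ and $f(Y)\le\mu+1/3<H$.

Call $s\le t$ *active* if $f(Y)=\beta_s+g^s\cdot Y$. There is an active index, and every active index satisfies
$$g^s\cdot Y\le1/3. \tag{4.11}$$
All entries of $g^s$ are at least $1$, and $g^s_0\ge\theta$. Thus every $Y_j$ is less than $1$, and $Y_0\le1/(3\theta)$.

It follows that $Y_0=G_i(\bar x)_0+2z_i$ for some $i$, and that $z_i<1/6$. By (4.1), $z_l>1/2$ for all $l\ne i$. All bounds in (4.2) indexed by these $l$ exceed $1$. By continuity, throughout a neighborhood of $(\bar x,\bar p)$,
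$$Y=G_i(x)+2z_i(p)\mathbf 1,\qquad M(V)=w-\min_{s\le t}\phi_{s,i}. \tag{4.12}$$
At $(\bar x,\bar p)$, the last minimum is attained exactly by the active indices.

*Part 4. The operation is the correct one.* Let $s$ be active. If $a^s_j\ge1$ for some $1\le j<i$, then $g^s_jY_j\ge\theta\kappa$, contrary to (4.11). So all counters of $a^s$ below $i$ vanish.

Suppose that $a^s_i=0$ as well. Since $a^0_i>0$, there is a largest $r\in\{1,\dots,s\}$ with $i_{r-1}\ge i$. Counters $i,\dots,m$ do not change between times $r$ and $s$. An operation of index greater than $i$ would have left counter $i$ positive, so $i_{r-1}=i$. Therefore
$$w-\ell_r=\beta_r+g^r\cdot\bar x+2\delta\|g^{r-1}\|_1z_i.$$
Compare this expression with $\phi_{s,i}$ in (4.5), term by term.

- For $j<i$, we have $a^r_j=a^r_0\le a^s_0+1$, so the coefficient of $\bar x_j$ is no larger.
- For $j>i$, the coefficients of $\bar x_j$ are equal.
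- For $j=i$, we have $g^r_i\bar x_i=\bar x_i\le1$.
- The coefficient of $z_i$ is no larger, because $\|g^{r-1}\|_1\le(m+1)g^{r-1}_0\le g^r_0\le\|g^s\|_1$.

The constant term of $\phi_{s,i}$ is at least $\delta\mu$, and (4.4) gives $\beta_r\le H-1+\delta/6$. Since $V\ge\ell_r$,
$$R\le(w-\ell_r)-\phi_{s,i}\le\beta_r+1-\delta\mu\le H-\delta\mu+\delta/6.$$
This contradicts (4.10). Hence $a^s_i>0$, which means $i=i_s$.

We conclude that $M(V)=w-\phi_{s,i_s}=\ell_{s+1}$ at $(\bar x,\bar p)$. If $s<t$, this cut already belongs to $V$, giving $R\le0$. Thus $t$ is the only active index. The lemma follows from (4.12) and continuity. □

**Theorem 4.3** *Let $0<\delta<1$, $n\ge6$, and $N\ge1$. Apply Algorithm 1 with facet cuts to the deterministic problem (4.2)–(4.3) with $m=n-4$, starting from $V^0\equiv-H$. Suppose $\alpha=1$, or more generally that (4.8) holds. Then every run satisfies*
$$e_k>\tfrac23e_0\qquad\text{for all }k\le T+1,$$
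*where $T\ge F_{n-4}(N)$.*

**Proof.** Initially $M(V^0)=h-\delta H$. The residual is $h+1$, whose maximum is $3$. At the first trial point, $h\ge3\alpha-1>1\ge w$. Only the second term in (4.3) is active there, so the first cut is $\ell_0$.

By Lemma 4.2, the following cuts are $\ell_1,\dots,\ell_T$. By (4.7), none of them exceeds $-H$ at the state $(\mathbf 1,P_1)$, where $V^*=1$. Thus, for $k\le T+1$,
$$e_k\ge H+1>\tfrac23(H+2).\qquad\square$$

**Corollary 4.4** *Fix any $0<\alpha\le1$ and any rational $\delta\in(0,1)$. No primitive recursive function of the input length bounds the worst-case number of iterations that Algorithm 1 takes to halve its error on deterministic polyhedral problems.*

**Proof.** Take $N=1$, so that the input length is polynomial in $m$. A largest residual run with facet cuts is admissible for the given $\alpha$. Induction gives $F_i(1)\ge i+2$. The run therefore takes more than
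$$F_m(1)=F_{m-1}(F_{m-1}(1))\ge F_{m-1}(m-1)$$
iterations. □

**Remarks:**

(i) The delay is caused by rule (3.1). If we instead cut $k\ge1$ times at $(\mathbf 1,0)$, the cuts are $w-\delta H,\dots,w-\delta^kH$. One further cut at $(0,P_1)$ is $2w-g^0\cdot x-\delta^{k+1}H$. All these trial points have positive residual, and the $k+1$ cuts leave an error of at most $\delta^kH$.

(ii) The delay does not come from weak cuts. Each $\ell_t$ dominates every other supporting function at its trial point. Theorem 4.3 makes no claim about runs that use dominated cuts.

(iii) There is no conflict with [5, 7, 8, 11]. The example has relatively complete recourse and a Lipschitz value function, but the coefficient of $x_0$ in $\ell_t$ is $-\theta^{N+1+t}$.

## 5 A bound on the number of cuts

We return to a general polyhedral problem with state $x\in\mathbb R^n$. Let $\Delta$ be the diameter of $D^*$, and let $\Lambda(V)$ be the Lipschitz constant of $V$ on $D^*$. We first show that slopes grow at most geometrically.

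**Lemma 5.1** *There is a constant $K\ge2$, depending only on the problem and $V^0$, such that every run with facet cuts satisfies $\Delta\Lambda(V^k)\le K^{k+1}$. For rational input, $\log K$ can be bounded by a polynomial in the input length.*

**Proof.** The decisions that have finite cost at $x$ and keep all successors in $D^*$ solve a linear system. Its matrix is fixed, and its right-hand side is affine in $x$. The system is feasible for every $x\in D^*$.

Hoffman's theorem [4] bounds the distance to the solution set of a feasible linear system by a constant, depending only on the matrix, times the constraint violation. Hence a decision $y$ that is optimal at $x$ lies within $C\|x-x'\|$ of a decision feasible at $x'$, for a fixed $C$. Comparing their costs and successors gives
$$\Lambda(M(V))\le K_0(1+\Lambda(V)) \tag{5.1}$$
with $K_0$ depending only on the problem.

A facet cut of $M(V)$ has Lipschitz constant at most $\Lambda(M(V))$. Thus $1+\Lambda(V^{k+1})\le(1+K_0)(1+\Lambda(V^k))$, and we may take
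$$K=\max\{2,\ 1+K_0,\ \Delta(1+\Lambda(V^0))\}.$$
For rational input, Cramer's rule bounds $C$ and $\Delta$ by numbers of polynomial bit length. □

Let $W=\max\{1,\ \sup V^*-\min V^0\}$, with the extrema taken over $D^*$. Fix a triangulation of $D^*$ into $\sigma$ simplices.

**Theorem 5.2** *For a polyhedral problem, $0<\alpha\le1$, and $0<\epsilon\le W$, put*
$$q=\Big\lceil\frac{4W}{\alpha(1-\delta)\epsilon}\Big\rceil,\qquad B=\big\lceil q\ln((n+1)qK^2)\big\rceil.$$
*Every run of Algorithm 1 with facet cuts reaches $e_k\le\epsilon$ for some*
$$k\le F_{n+3}\big(q\sigma+(n+1)B\big).$$

**Proof.** Suppose $e_k>\epsilon$ for $k=0,\dots,J-1$. The functions $U^k=(V^k-\min V^0)/W$ are convex, increase with $k$, and take values in $[0,1]$. By Lemma 3.1,
$$U^{k+1}(x^k)-U^k(x^k)\ge4/q.$$

Choose a simplex containing $x^k$, and write $x^k$ as a convex combination of its $n+1$ vertices. If $\dim D^*<n$, use a fixed vertex list with repetitions. Mix the weights with the uniform weights, giving the latter the fraction $1/(qK^{k+2})$. This produces weights $\lambda^k$ and a point $\tilde x^k$, with
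$$\lambda^k_i\ge\frac1{(n+1)qK^{k+2}}.$$
By Lemma 5.1, the move changes each of $U^k$ and $U^{k+1}$ by at most $1/q$. Therefore
$$U^{k+1}(\tilde x^k)-U^k(\tilde x^k)\ge2/q. \tag{5.2}$$

Give iteration $k$ a *color*, consisting of its simplex and the integer $\lfloor qU^k(\tilde x^k)\rfloor$. By (5.2), this integer is less than $q$, so there are at most $q\sigma$ colors. Also define $d^k\in\mathbb N^{n+1}$ by
$$d^k_i=\lfloor q\ln(1/\lambda^k_i)\rfloor\le B(k+1).$$

Suppose that iterations $j<k$ have the same color and that $d^j\le d^k$ componentwise. Then
$$\lambda^j_i\ge e^{-1/q}\lambda^k_i\ge(1-1/q)\lambda^k_i\qquad\text{for all }i.$$
Thus $\tilde x^j=(1-1/q)\tilde x^k+(1/q)v$ for some $v$ in their common simplex. Convexity and equality of the colors give
$$U^k(\tilde x^j)\le U^k(\tilde x^k)+1/q<U^j(\tilde x^j)+2/q.$$
Since $U^k\ge U^{j+1}$, this contradicts (5.2).

No such pair of iterations exists. Lemma 8.1 in the appendix now gives $J\le F_{n+3}(q\sigma+(n+1)B)$. □

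For fixed $n$ and rational input, a triangulation with polynomially many simplices exists. The argument of $F_{n+3}$ is then polynomial in $q$ and the input length. The number of facet cuts thus has a primitive recursive bound in each fixed dimension, and Theorem 4.3 shows that the level of this bound must grow with the dimension.

## 6 A seven-variable example

Take $\delta=1/2$, $m=3$, and $N=1$. Then $\kappa=1/72$ and $\theta=288$. The state is $(x,p)\in[0,1]^4\times Z$, the next state is $(y,0)$, and the cost is
$$\max\{w,\ 2w-82944(x_0+x_1+x_2+x_3)\}.$$
The decision $y\in[0,1]^4$ satisfies twelve further inequalities:
$$\begin{aligned}y&\le(576x_0,\ x_1/144,\ 2x_2,\ 2x_3)+2z_1(p)\mathbf 1,\\ y&\le(576(x_0+x_1),\ 1/72,\ x_2/144,\ 2x_3)+2z_2(p)\mathbf 1,\\ y&\le(576(x_0+x_1+x_2),\ 1/72,\ 1/72,\ x_3/144)+2z_3(p)\mathbf 1.\end{aligned}$$

The algorithm starts from $V^0\equiv-2$, with error $4$. The exponent vectors of its first cuts are
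$$(2,2,2,2),\ (3,1,2,2),\ (4,0,2,2),\ (5,5,1,2),\ (6,4,1,2),\ \dots$$
Here $E_1(u)=2u+2$ and $E_2(u)=2^{u+2}(u+2)-2$. Thus $E_2(1)=22$ and $E_2(22)=3\cdot2^{27}-2$. Lemma 4.1 gives
$$T=E_2^{\,3}(1)-2=3\cdot2^{402653211}-4>10^{10^8}.$$
The same countdown occurs in the Goodstein sequence starting at $4$ [6].

After $T+1$ facet cuts chosen by the largest residual rule, the error is still at least $3$. By Remark (i), twenty-two cuts at other trial points bring it below $10^{-6}$.

## 7 Observations and future issues

In the construction, each new cut immediately produces another with a large residual. Birge and Zhao suggest generating several cuts at a time, and a version of that suggestion prevents the delay.

Work in rounds, as in approximate value iteration. At the start of a round, freeze $U=V$ and put $\omega=(1-\delta)\epsilon/2$. Add facet cuts of $M(U)$ at points where $M(U)-V>\omega$, until none remain. A round takes the error from $e$ to at most $\delta e+\omega$, so $J=\lceil\ln(2W/\epsilon)/(1-\delta)\rceil$ rounds suffice.

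By (5.1), the target and the cuts in round $j\ge1$ have Lipschitz constants at most $K^{j+1}/\Delta$. The trial points in that round are therefore at least $\omega\Delta/(2K^{j+1})$ apart. Comparing volumes bounds the total number of cuts by
$$J\,(1+4K^{J+1}/\omega)^n.$$
For fixed $\delta$ and $\epsilon/W$, this is singly exponential in a polynomial of the input length.

Theorem 5.2 does not extend to arbitrary convex costs. Let $D^*=[0,1]$, let the cost be $-\sqrt x$, let the next state always be $1$, and start from $V^0\equiv-1/(1-\delta)$. Then $M(V^k)=V^*=V^0+1-\sqrt x$ for all $k$. The tangent at $v>0$ lies below $V^0$ for $x\ge2\sqrt v$. For any $\alpha<1$, the trial points $x^{k+1}=2\sqrt{x^k}$ satisfy (3.1) as long as they are at most $(1-\alpha)^2$. Starting close enough to zero keeps the error at $x=1/4$ equal to $1/2$ for any prescribed number of iterations.

Three questions remain:

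(i) What is the exact worst-case level between $n-4$ and $n+3$?

(ii) For small $\alpha$, does every polyhedral problem have some run satisfying (3.1) that halves the error in an elementary number of iterations?

(iii) Can a comparable delay occur when trial points are taken from simulated trajectories?

## 8 Appendix

We prove the counting bound used in Theorem 5.2. It is a standard form of the quantitative Dickson lemma (compare [2, 9]).

**Lemma 8.1** *Let $d^0,\dots,d^{J-1}\in\mathbb N^{n+1}$ each carry one of $C$ colors. Suppose the entries of $d^k$ are at most $B(k+1)$, and no two indices $j<k$ of the same color satisfy $d^j\le d^k$. Then $J\le F_{n+3}(u)$, where $u=C+(n+1)B$.*

**Proof.** A *flat* is a colored subset of $\mathbb N^{n+1}$ obtained by fixing some coordinates. Its dimension is the number of free coordinates. We maintain a list of flats covering the terms not yet processed, starting with one flat of dimension $n+1$ for each color.

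To process $d^k$, remove a flat of its color that contains it. For each free coordinate $i$ and each value less than $d^k_i$, add the subflat in which coordinate $i$ has that value. A later term in the removed flat must be smaller than $d^k$ in some free coordinate, so it remains covered. We add at most $(n+1)B(k+1)$ flats, all of lower dimension than the removed one.

Let $\nu^k\in\mathbb N^{n+2}$ count the flats before step $k$, in order of decreasing dimension. These vectors decrease strictly in lexicographic order. Put $u_k=F_1^{\,k}(u)$. Since $u_k\ge(k+1)u$ and $u_{k+1}=2u_k+1$, induction shows that every entry of $\nu^k$ is at most $u_k$.

We claim the following for all $r,u\in\mathbb N$. If $J$ vectors in $\mathbb N^r$ decrease strictly in lexicographic order, and the vector of index $k$ has entries at most $F_1^{\,k}(u)$, then
$$F_1^{\,J}(u)\le F_{r+1}(u).$$
For $r=0$, we have $J\le1$ and the claim holds. For $r\ge1$, the first coordinate is nonincreasing and starts at no more than $u$. It therefore divides the sequence into at most $u+1$ blocks on which it is constant. By induction, a block that begins with entry bound $v$ leaves the next block an entry bound of at most $F_r(v)$. Hence $F_1^{\,J}(u)\le F_r^{\,u+1}(u)=F_{r+1}(u)$.

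Taking $r=n+2$ gives $J\le F_1^{\,J}(u)\le F_{n+3}(u)$. □
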